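\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Hd}{\mathcal{H}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{Filtering on Manifolds of Changing Topology\\ at the Monte Carlo Rate}}

\vspace{0.5cm}
\textbf{Abstract}
\vspace{0.2cm}

\begin{minipage}{0.9\textwidth}
This article concerns a diffusion observed at discrete times, without noise, through nonlinear sensors. Its filter lives on level sets that split, merge, pinch and change dimension as the data vary. Beh, Del Moral and Jasra sought an equally weighted particle approximation with error $\epsilon$ at cost $O(\epsilon^{-2})$, and proposed a candidate for products of spheres and affine subspaces. We construct one, with a proof of its cost, for smooth, elliptic and dissipative diffusions on $\R^d$ and for every o-minimal family of sensors, such as all polynomial maps of bounded degree. Error and cost are averaged over data from the model. The constants are uniform in time, in the coefficients of the sensors and in the size of any observation noise. The level sets need not be compact, connected or nonsingular. We also obtain an unbiased estimator with bounded variance and bounded mean cost, and exact draws at a mean cost polynomial in time. The key point is that the likelihood of a level set offsets the cost of sampling on it; what remains is the volume of a section of the sensor, which is bounded. The result fails for general $C^\infty$ sensors, for which no rate is possible.
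\end{minipage}
\end{center}

\section{Introduction}

A filter is the conditional law of the present state of a random system, given the measurements collected up to the present. If the measurements carry no noise, this law sits on the set of states that reproduce the last measurement. A simulation of the dynamics misses that set, and the usual particle filters break down. When the set is a plane or a sphere, one can place the particles on it by an explicit formula. We treat the case in which there is no such formula, and even the topology of the set depends on the data.

We begin with the model, the sensors and the way cost is counted. The objective, the earlier work and the results follow.

\subsection{The model}

The signal solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\R^d$. Its initial law $\pi_0$ is Gaussian, possibly a point mass. We assume:
\begin{equation}\label{D}\tag{D}
\parbox{0.85\textwidth}{$\mu$ and $\sigma$ are smooth, with bounded derivatives of every positive order; $\sigma$ is bounded and $\sigma\sigma^\top$ is uniformly positive definite; and $\langle x,\mu(x)\rangle\le c_2-c_1|x|^2$ for some $c_1,c_2>0$.}
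\end{equation}
This includes the diffusions in the experiments of \cite{BDJ}, and it allows $\sigma$ to depend on the state. We write $f(x,x')$ for the density of $X_1$ at $x'$ given $X_0=x$.

The observations are
\[
Y_n=H_n(X_n,V_n)\in\R^{d_y},\qquad n\ge1,
\]
where the sensors $H_n$ are known and the $V_n$ are uniform on $(0,1)^{d_v}$, independent of each other and of the signal. The noiseless case, our main interest, is $d_v=0$. The filter $\pi_n$ is the law of $X_n$ given $Y_{1:n}$. In the noiseless case it is carried by $\{x:H_n(x)=Y_n\}$.

\subsection{Manifolds that change topology}

The level sets of a nonlinear sensor change topology at its critical values. Near such a value they can have tiny components and thin necks. The density of the filter also contains the reciprocal of the Jacobian of the sensor \cite{JL}, so that almost all the mass may gather on a very small part of the level set. A filter that runs for a long time meets data arbitrarily close to these values. Bounds whose constants depend on the geometry of each level set are therefore not uniform in time.

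Our only assumption on the sensors limits the complexity of their description:
\begin{equation}\label{T}\tag{T}
\parbox{0.85\textwidth}{every $H_n$ belongs to a fixed family $\mathsf H=(H^\theta)_{\theta\in\Theta}$, $\Theta\subset\R^{d_\theta}$, such that $(\theta,x,v)\mapsto H^\theta(x,v)$ is definable in an o-minimal expansion of the real field.}
\end{equation}
Such an expansion is a class of subsets of the spaces $\R^k$, called definable or tame. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals \cite{vdD}. A map is definable if its graph is.

One such class contains the exponential and the analytic functions restricted to compact boxes \cite{vdDM}. Thus \eqref{T} covers all polynomial maps of bounded degree, ranges, range differences and bearings from arbitrary beacons, saturated sensors, and ReLU or logistic networks of a fixed architecture. By the Box--Muller formula it also covers each of these with added Gaussian noise, whose standard deviation, possibly zero, is then a coordinate of $\theta$.

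\subsection{Objective}\label{sec:objective}

We count operations on real numbers. One unit is an arithmetic operation, a comparison, an elementary function, a uniform draw, the real roots of a polynomial of bounded degree, or an evaluation of the test function or of a derivative of $\mu$ or $\sigma$. The sensor is used through two more unit operations, defined in Section~\ref{sec:geometry}. One solves $H_n=y$ for at most $d_y$ coordinates, the others being fixed. The other, needed once per observation, returns the rank and the infimum of the Jacobian on the level set. For a semialgebraic family, both reduce to boundedly many of the previous operations, by quantifier elimination \cite{BPR}.

All expectations, including the \emph{mean cost}, are taken over the algorithm and over data generated by the model. Following \cite[\S1.6]{BDJ}, we want $N$ equally weighted particles such that, for measurable $|\varphi|\le1$,
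\begin{equation}\label{eq:goal}
\E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(X_n^i)-\pi_n(\varphi)\Big)^2\Big]\le\frac CN,
\qquad\text{at mean cost at most }CN .
\end{equation}
This is the cost $O(\epsilon^{-2})$ of plain Monte Carlo. We ask in addition that $C$ depend neither on $n$ nor on the choice of the sensors in $\mathsf H$.

\subsection{Related work}

The light filter of \cite{BDJ} is our starting point. It treats products of spheres and affine subspaces, with constant $\sigma$. It has a fitting bias, and its cost $\epsilon^{-2}$ rests on an unproved variance bound. General curved manifolds, state-dependent $\sigma$ and time-uniform bounds on noncompact manifolds are left open there.

Linear noiseless sensors are treated by particle filters in \cite{Z26} and by multilevel Markov chain Monte Carlo in \cite{SNJ}. The kernel method of \cite{DJP} converges more slowly than plain Monte Carlo. Nonlinear sensors are handled in \cite{GTB,Z25} by Markov chains on the level sets, whose efficiency depends on how those chains mix. The multilevel and unbiased filters of \cite{JKLZ,JLY,ZJ} need noisy observations. We know of no earlier bound of the form \eqref{eq:goal} that allows singular or disconnected level sets.

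Several of our tools are borrowed.
\begin{itemize}
\item Sampling an algebraic manifold by random slices and rejection appears in \cite{BM}.
\item Our geometric estimate is an integrated form of Yomdin's quantitative Sard theorem \cite{Yom}, proved by his device of choosing a section. For scalar sensors it is essentially the talweg bound behind the Kurdyka--{\L}ojasiewicz inequality \cite{Kur,DK,BDLM}.
\item Merging time intervals along a binary tree is used for approximate sampling in \cite{CCS}, following \cite{Lin}.
\item Coupling two hidden paths is a standard route to filter stability \cite{KV,DFMP}, and exchanging their tails is a crossover move \cite{LW}.
\item Repeated branching near the final time is used in \cite{GH}, and randomized levels in \cite{RG}.
\end{itemize}
The new step is to multiply costs by likelihoods before integrating over the data. This turns the cost of one observation into a geometric integral, and it carries that bound through time without any lower bound on the likelihoods.

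\subsection{Contributions and structure}

\begin{itemize}
\item We prove \eqref{eq:goal} under \eqref{D} and \eqref{T}, uniformly in time and over the sensors. We also construct an unbiased estimator of $\pi_n(\varphi)$ with bounded variance and mean cost, and an exact sampler with mean cost polynomial in $n$ (Theorem~\ref{thm:main}).
\item We identify the integral that determines, from above and from below, the mean cost of exact conditioning by random slices. It is bounded on every tame family (Theorem~\ref{thm:price} and Proposition~\ref{prop:blind}).
\item We show that keeping twin particles close across time steps, as in \cite{BDJ}, cannot work for all polynomial sensors. We also show that smoothness cannot replace tameness (Propositions~\ref{prop:twins} and~\ref{prop:smooth}).
\end{itemize}

Section~\ref{sec:geometry} treats a single level set. The method is defined in Section~\ref{sec:method} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:discussion} the limits of the results. The constants $C<\infty$ and $c>0$ may change from line to line. Outside Section~\ref{sec:lower}, they depend only on the signal and on $\mathsf H$.

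\section{Sampling on Tame Level Sets}\label{sec:geometry}

Filtering plays no role in this section. Let $h$ range over a definable family of maps from the cube $\mathsf Q:=(0,1)^D$ to $\R^{d_y}$, not necessarily continuous. We want to draw a uniform point of $\mathsf Q$ conditionally on $h=y$. We use three standard facts \cite[Ch.~3, 4, 6, 7]{vdD}.
\begin{enumerate}
\item[(O1)] A definable set is a finite disjoint union of $C^1$ submanifolds, called cells, which can be chosen so that a given definable map is $C^1$ on each. Its dimension is the largest dimension of a cell, and definable bijections preserve it. A definable map on a set of dimension at most $r$ has finite fibers, except over a set of dimension less than $r$.
\item[(O2)] The finite members of a definable family of sets have bounded cardinality.
\item[(O3)] A point can be chosen definably in each nonempty member of a definable family.
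\end{enumerate}
We write $\Hd^r$ for the $r$-dimensional Hausdorff measure.

\subsection{The measure on a level set}

Let $\Omega_r$ be the open set of points near which $h$ is $C^1$ and has constant rank $r$. The complement of $\bigcup_r\Omega_r$ is definable and has empty interior, so it is Lebesgue null. By the constant rank theorem, $h(\Omega_r)$ is a countable union of $r$-dimensional manifolds.

Let $S_r$ be the set of values in $h(\Omega_r)$ that belong to no $h(\Omega_{r'})$ with $r'<r$. It differs from $h(\Omega_r)$ by an $\Hd^r$-null set. Put
\[
\nu:=\sum_r\Hd^r|_{S_r},\qquad \M_y:=h^{-1}(y)\cap\Omega_r\quad(y\in S_r).
\]
We call $r$ the rank of $y\in S_r$. For a set $I$ of $r$ coordinates, define on $\Omega_r$
\[
J_I:=\det(\partial_Ih^\top\partial_Ih)^{1/2},\qquad J:=\sum_{|I|=r}J_I>0,
\]
with $J_\emptyset:=1$. The \emph{slice} $(I,z)$ consists of the points that agree with $z$ outside $I$. Its \emph{roots} are the points of $\M_y$ in the slice at which $J_I>0$. They form a discrete definable set $\mathcal R(I,z,y)$. By (O1) and (O2), their number is at most an integer $B$ that depends only on the family. Set
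\begin{equation}\label{eq:ell}
\ell_y(F):=\sum_{|I|=r}\int_{\mathsf Q}\ \sum_{z'\in\mathcal R(I,z,y)}\frac{F(z')}{J(z')}\,dz,\qquad y\in S_r .
\end{equation}

\begin{lemma}\label{lem:disint}
For any measurable $F\ge0$,
\[
\int_{\mathsf Q}F(z,h(z))\,dz=\int\nu(dy)\int F(z,y)\,\ell_y(dz).
\]
\end{lemma}

\begin{proof}
Fix $r$, a set $I$ of size $r$, and the coordinates outside $I$. The area formula \cite[3.2.5]{Fed} gives
\[
\int 1_{\Omega_r}(z)\,\frac{J_I(z)}{J(z)}\,F(z,h(z))\,dz_I
=\int_{S_r}\ \sum_{z'\in\mathcal R(I,z,y)}\frac{F(z',y)}{J(z')}\,\Hd^r(dy).
\]
Integrate over the remaining coordinates, then sum over $I$ and $r$.
\end{proof}

Thus, for a uniform point, the observation has the law $\ell_y(1)\nu(dy)$, and the conditional law of the point is $\ell_y/\ell_y(1)$.

\subsection{The price of a level set}

Formula \eqref{eq:ell} suggests a rejection sampler. For $y\in S_r$ let
\[
j(y):=\inf_{\M_y}J,\qquad w(y):=B\binom Dr\frac1{j(y)} .
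\]
The two sensor operations of Section~\ref{sec:objective} return the roots of a slice with their values of $J$, and the pair $(r,j(y))$.

A \emph{trial} draws $I$ of size $r$, $z\in\mathsf Q$ and $k\in\{1,\dots,B\}$, independently and uniformly. If the slice has a $k$-th root $z'$ in lexicographic order, the trial returns it with probability $j(y)/J(z')$. Otherwise it fails. By \eqref{eq:ell},
\begin{equation}\label{eq:trial}
\PP(\text{the trial returns a point in }dz')=\ell_y(dz')/w(y).
\end{equation}

An exact draw therefore takes $w(y)/\ell_y(1)$ trials on average. This number is unbounded in $y$; for instance, a small sphere is missed by most slices. However, its denominator is the likelihood of $y$. Averaging over the data leaves the integral of $w$, which the next theorem bounds.

\begin{theorem}\label{thm:price}
There is a constant $K<\infty$, depending only on the definable family, such that $\int w\,d\nu\le K$ for each of its members. In particular, $j>0$ $\nu$-almost everywhere.
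\end{theorem}

\begin{proof}
Fix $r$ and $\eta>0$. By (O3), choose $s(y)\in\M_y$ with $J(s(y))<j(y)+\eta$ for each $y\in S_r$. The choice is definable jointly in $y$, in $\eta$ and in the parameter of the family. The section $\Sigma:=s(S_r)\subset\Omega_r$ is mapped bijectively onto $S_r$ by $h$, so it has dimension at most $r$. Its cells of lower dimension, and their images, are $\Hd^r$-null.

On a cell of dimension $r$, the Jacobian $J_\Sigma$ of the restriction of $h$ is at most the operator norm of $\bigwedge^r dh$. Hence $J_\Sigma\le(\sum_IJ_I^2)^{1/2}\le J$, and the area formula gives
\[
\int_{S_r}\frac{\Hd^r(dy)}{j(y)+\eta}\le\int_{S_r}\frac{\Hd^r(dy)}{J(s(y))}
=\int_\Sigma\frac{J_\Sigma}{J}\,d\Hd^r\le\Hd^r(\Sigma).
\]

Now project $\Sigma$ onto each set of $r$ coordinates. By (O1) and (O2), almost every fiber of each projection has at most $B'$ points, where $B'$ depends neither on $h$ nor on $\eta$. By the Cauchy--Binet formula, the squares of the Jacobians of these projections sum to one, so the Jacobians sum to at least one. The projections take values in $(0,1)^r$. A second use of the area formula yields $\Hd^r(\Sigma)\le B'\binom Dr$. Let $\eta\downarrow0$, by monotone convergence, and sum over $r$.
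\end{proof}

The bound uses no lower bound on the Jacobian and nothing about the topology of $\M_y$. It gives only one moment of the cost, and the method below is designed to need no more.

\section{Proposed Method: The Splicing Filter}\label{sec:method}

The method has three parts. A coin replaces the transition density. A recursive sampler draws the hidden path exactly on a window of time. Finally, one long path is copied many times, and the copies are made nearly independent by splicing shorter paths onto them.

\subsection{A coin for the transition density}

The signal enters only through the following condition. There are $0<a_1<a_2$, $\rho\in(0,1)$ and $C_0\ge1$ such that, with $u(x):=e^{a_1|x|^2}$ and $v(x):=C_0e^{-a_2|x|^2}$,
\begin{equation}\label{E}\tag{E}
\parbox{0.85\textwidth}{$\pi_0(u)<\infty$; $f$ is continuous and positive; $\int f(x,x')u(x')\,dx'\le C_0u(x)^\rho$; the ratio $\mathsf p(x,x'):=f(x,x')/(u(x)v(x'))$ is at most one; and a coin with probability of heads $\mathsf p(x,x')$ can be flipped at expected cost bounded uniformly in $(x,x')$.}
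\end{equation}

\begin{proposition}\label{prop:coin}
Condition \eqref{D} implies \eqref{E}.
\end{proposition}

Appendix~\ref{app:coin} gives the proof. If $f$ is explicit, the coin is a single comparison with a uniform variable. Otherwise the time step is halved until the comparison is settled. The coin is exact, so the method has no discretization bias.

\subsection{Exact draws on a window}

Let $\chi:(0,1)^d\to\R^d$ act by $t\mapsto(1-t)^{-1}-t^{-1}$ on each coordinate. The image of the uniform law has a density $g(x)\ge c\prod_i(1+x_i^2)^{-1}$, so $uv\le C_1g$ for some $C_1$.

We apply Section~\ref{sec:geometry} to the maps $(z,z')\mapsto H_i(\chi(z),z')$, with $D=d+d_v$. By \eqref{T}, they belong to one definable family. Let $\nu_i$, $w_i$ and $\ell_{i,y}$ be the corresponding objects. Let $\lambda_i$ be $1/g$ times the image of $\ell_{i,y_i}$ under $(z,z')\mapsto\chi(z)$; it depends only on $y_i$. By Lemma~\ref{lem:disint}, $\int\lambda_i(dx)\,\nu_i(dy_i)=dx$, and the joint law of $(X_{0:n},Y_{1:n})$ is
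\begin{equation}\label{eq:joint}
\pi_0(dx_0)\prod_{i=1}^nf(x_{i-1},x_i)\,\lambda_i(dx_i)\,\nu_i(dy_i).
\end{equation}

Put $\lambda_0:=\pi_0/v$. For $0\le s\le t$, define two measures on paths $x_{s:t}$:
\[
\Gamma_{s,t}:=v(x_s)\prod_{i=s+1}^tf(x_{i-1},x_i)\prod_{i=s}^t\lambda_i(dx_i),
\qquad\widetilde\Gamma_{s,t}:=u(x_t)\,\Gamma_{s,t}.
\]
Their masses satisfy $Z_{s,t}\le\widetilde Z_{s,t}$. The factors at the two ends are chosen so that, for $s\le m<t$,
\begin{equation}\label{eq:glue}
\widetilde\Gamma_{s,t}=\mathsf p(x_m,x_{m+1})\ \widetilde\Gamma_{s,m}\otimes\widetilde\Gamma_{m+1,t}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Window}(s,t)$}\label{alg:window}
\begin{algorithmic}[1]
\If{$s=t=0$}
\State \Return a draw from the Gaussian law $u\pi_0/\pi_0(u)$
\ElsIf{$s=t$}
\State run trials for $y_s$, and map each returned point to $x\in\R^d$
\State accept $x$ with probability $u(x)v(x)/(C_1g(x))$, and \Return the first accepted $x$
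\Else
\State $m\gets\lfloor(s+t)/2\rfloor$
\Repeat
\State draw $x_{s:m}\gets\textsc{Window}(s,m)$ and $x_{m+1:t}\gets\textsc{Window}(m+1,t)$ independently
\Until{the coin $\mathsf p(x_m,x_{m+1})$ shows heads}
\State \Return $x_{s:t}$
\EndIf
\end{algorithmic}
\end{algorithm}

By \eqref{eq:trial} and \eqref{eq:glue}, Algorithm~\ref{alg:window} returns a draw from $\widetilde\Gamma_{s,t}/\widetilde Z_{s,t}$. Now fix the current time $n$. Repeating $\textsc{Window}(s,n)$ and accepting with probability $1/u(x_n)$ gives an exact draw from
\[
\Pi_s:=\Gamma_{s,n}/Z_{s,n}.
\]
For $s\ge1$, this is the posterior given $y_{s:n}$ when the prior density of $X_s$ is proportional to $v$. For $s=0$, it is the true posterior. We write $\pi_{s,n}$ for its marginal at time $n$, so that $\pi_{0,n}=\pi_n$.

\subsection{Splicing}

Let $s'\le s$ and $1\le s<n$. Given the data, draw a long path $\zeta\sim\Pi_{s'}$ and a short path $\xi\sim\Pi_s$ independently. For each $i\in\{s,\dots,n-1\}$, flip the two coins $\mathsf p(\zeta_i,\xi_{i+1})$ and $\mathsf p(\xi_i,\zeta_{i+1})$, all flips being independent. Let $\tau$ be the first $i$ at which both show heads, with $\tau=\infty$ if there is none.

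\emph{Splicing} replaces $\zeta_{\tau+1:n}$ by $\xi_{\tau+1:n}$. It leaves $\zeta$ unchanged if $\tau=\infty$.

\begin{lemma}\label{lem:splice}
Given the data, the spliced path has the law $\Pi_{s'}$. Moreover, for bounded $\varphi$,
\begin{equation}\label{eq:diff}
\pi_{s',n}(\varphi)-\pi_{s,n}(\varphi)
=\E\big[\{\varphi(\zeta_n)-\varphi(\xi_n)\}1_{\{\tau=\infty\}}\,\big|\,Y_{1:n}\big].
\end{equation}
\end{lemma}

\begin{proof}
On $\{\tau=i\}$, the joint law of the two paths has three factors. The first involves only times up to $i$, and includes the earlier coins. The second involves only times after $i$, and is symmetric in the two paths. The third is
\[
\frac{f(\zeta_i,\zeta_{i+1})\,f(\xi_i,\xi_{i+1})\,f(\zeta_i,\xi_{i+1})\,f(\xi_i,\zeta_{i+1})}
{u(\zeta_i)\,u(\xi_i)\,v(\zeta_{i+1})\,v(\xi_{i+1})},
\]
which is symmetric in $\zeta_{i+1}$ and $\xi_{i+1}$. Hence exchanging the tails after $i$ preserves the joint law on $\{\tau=i\}$. Summing over $i$ proves the first claim. The same symmetry shows that $\varphi(\zeta_n)-\varphi(\xi_n)$ integrates to zero on each event $\{\tau=i\}$, which proves \eqref{eq:diff}.
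\end{proof}

Our levels are lengths of windows. Put $s_l:=\max(n-2^l,0)$. \emph{Move $l$} draws a fresh path $\xi\sim\Pi_{s_l}$ and splices it onto the current path. If $s_l=0$, it simply replaces the current path by $\xi$. The move reads only the coordinates from $s_l$ on, so earlier ones need not be stored or copied. The branching number $b$ is fixed in Section~\ref{sec:proofmain}.

\begin{algorithm}[ht]
\caption{The splicing filter at time $n$}\label{alg:filter}
\begin{algorithmic}[1]
\State let $L\ge0$ be the smallest integer with $b^L\ge N$, and draw one path from $\Pi_{s_L}$
\For{$l=L-1,\dots,0$}
\State replace each path by $b$ copies, and apply move $l$ to each copy independently
\EndFor
\State \Return the endpoints $X_n^1,\dots,X_n^N$ of the first $N$ paths
\end{algorithmic}
\end{algorithm}

\subsection{An unbiased estimator}

Let $\Xi_0:=\varphi(\xi_n)$ with $\xi\sim\Pi_{s_0}$. For $l\ge1$ with $s_{l-1}>0$, let $\Xi_l$ be the variable inside the expectation in \eqref{eq:diff}, for $s'=s_l$ and $s=s_{l-1}$. Put $\Xi_l:=0$ for the remaining $l$. As in \cite{RG}, draw an independent level $\Lambda$, here with $\PP(\Lambda=l)=p_l\propto e^{-l^2}$, and set
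\begin{equation}\label{eq:unbiased}
\widehat\pi_n(\varphi):=\Xi_\Lambda/p_\Lambda .
\end{equation}

\section{Cost and Variance Analysis}\label{sec:analysis}

We can now state the main result. Its proof rests on two estimates: the mean cost of a window is polynomial in its length, and the splicing time has exponential tails.

\begin{theorem}\label{thm:main}
Assume \eqref{T}, and either \eqref{D} or the weaker condition \eqref{E}. There are constants $C$, $\gamma$ and $b$, depending only on the signal and on $\mathsf H$, such that the following hold for every sequence of sensors in $\mathsf H$, every $n\ge1$ and every measurable $|\varphi|\le1$.
\begin{enumerate}
\item[(i)] For every $N\ge1$, Algorithm~\ref{alg:filter} has mean cost at most $CN$, and
\[
\E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(X_n^i)-\pi_n(\varphi)\Big)^2\Big]\le\frac CN .
\]
\item[(ii)] The estimator \eqref{eq:unbiased} has mean cost at most $C$, second moment at most $C$, and satisfies $\E[\widehat\pi_n(\varphi)\,|\,Y_{1:n}]=\pi_n(\varphi)$ almost surely.
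\item[(iii)] An exact draw from the law of $X_{0:n}$ given $Y_{1:n}$ can be made at mean cost at most $Cn^\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Cost of a window}

For a window $[s,t]$, we write $\int\cdot\,dy$ for integration over its data against $\bigotimes_{i=\max(s,1)}^t\nu_i$. The measure $\int\Gamma_{s,t}\,dy$ is that of a Markov chain with kernel $f$. It starts from the finite measure $v(x)\,dx$ if $s\ge1$, and from $\pi_0$ if $s=0$. Both integrate $u$, and $C_0u^\rho\le u/2+C$. Hence there is $A\ge1$ such that
\begin{equation}\label{eq:A}
\int\widetilde Z_{s,t}\,dy\le A\qquad\text{for all }s\le t .
\end{equation}

For $s=0$, this says that $\E u(X_t)\le A$. The density of $X_s$, $s\ge1$, is therefore $\E f(X_{s-1},\cdot)\le Av$. By \eqref{eq:joint},
\begin{equation}\label{eq:data}
\text{the data of the window have a density at most }A\,Z_{s,t}\text{ with respect to }dy.
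\end{equation}
For $s=0$ this density equals $Z_{0,t}$. In particular, $0<Z_{s,t}\le\widetilde Z_{s,t}<\infty$ almost surely.

\begin{proposition}\label{prop:cost}
With $\gamma:=\log_2(2A)\ge1$, a draw from $\Pi_s$ has mean cost at most $C(n-s+1)^\gamma$.
\end{proposition}

\begin{proof}
Let $T_{s,t}$ be the expected cost of $\textsc{Window}(s,t)$ for fixed data, and put
\[
\mathcal C_{s,t}:=\int_{\{\widetilde Z_{s,t}>0\}}T_{s,t}\,\widetilde Z_{s,t}\,dy .
\]
Clearly $\mathcal C_{0,0}\le C$. For $s\ge1$, by \eqref{eq:trial}, a trial leads to an accepted point with probability $\widetilde Z_{s,s}/(C_1w_s(y_s))$. Hence $T_{s,s}\widetilde Z_{s,s}\le Cw_s(y_s)$, and Theorem~\ref{thm:price} gives $\mathcal C_{s,s}\le CK$.

For $s<t$, by \eqref{eq:glue}, one round of the loop succeeds with probability $\widetilde Z_{s,t}/(\widetilde Z_{s,m}\widetilde Z_{m+1,t})$. Given the data, the rounds are independent and identically distributed. Wald's identity gives
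\[
T_{s,t}\,\widetilde Z_{s,t}\le(T_{s,m}+T_{m+1,t}+C)\,\widetilde Z_{s,m}\,\widetilde Z_{m+1,t}.
\]
The quantities attached to the two halves depend on disjoint sets of data, so the integral factorizes. By \eqref{eq:A},
\[
\mathcal C_{s,t}\le A\,(\mathcal C_{s,m}+\mathcal C_{m+1,t})+CA^2 .
\]
By induction, $\mathcal C_{s,t}\le C(2A)^k$ for windows with at most $2^k$ points.

Finally, a draw from $\Pi_s$ has conditional expected cost at most $(T_{s,n}+C)\widetilde Z_{s,n}/Z_{s,n}$. By \eqref{eq:data}, its mean is at most $A(\mathcal C_{s,n}+CA)$.
\end{proof}

Every acceptance probability in this proof can be arbitrarily small. Each time, its numerator is cancelled by a likelihood.

\subsection{The splicing time}

Splicing is likely to succeed when both paths lie in a fixed ball. For particular data this may never happen. After averaging over the data, however, a posterior path behaves like the signal, which spends most of its time in such a ball.

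\begin{proposition}\label{prop:tau}
In the setting of Lemma~\ref{lem:splice}, for $1\le k\le n-s$,
\[
\PP(\tau\ge s+k)\le Ce^{-ck}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:data}, the unconditional law of $\zeta$ is at most $A\int\Gamma_{s',n}\,dy$. On the times $s,\dots,s+k$, the measure $\int\Gamma_{s',n}\,dy$ is that of a chain with kernel $f$. By \eqref{eq:A}, its initial measure gives $u$ an integral at most $A$. Integrate $u(x_{s+k})\prod_{i=s}^{s+k-1}u(x_i)^{1-\rho}$ backward in time with \eqref{E}. Since $u\ge1$, this gives
\[
\E\prod_{i=s}^{s+k}u(\zeta_i)^{1-\rho}\le A^2C_0^k .
\]
The same bound holds for $\xi$.

Choose $R>1$ with $C_0R^{-(1-\rho)/8}\le e^{-1}$. By Markov's inequality, outside an event of probability $2A^2e^{-k}$, each path has $u>R$ at fewer than $k/8$ of these times. Each such time belongs to at most two transitions. Hence, for at least $k/2$ indices $i\in\{s,\dots,s+k-1\}$, the four points $\zeta_i,\zeta_{i+1},\xi_i,\xi_{i+1}$ lie in the compact set $\{u\le R\}$.

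On pairs of points of this set, $\mathsf p$ is at least some $p_*>0$. Given the paths, the probability that none of these indices gives two heads is at most $(1-p_*^2)^{k/2}$.
\end{proof}

Taking $s'=0$ in \eqref{eq:diff} and using Jensen's inequality, we obtain
\begin{equation}\label{eq:forget}
\E\big[(\pi_{s,n}(\varphi)-\pi_n(\varphi))^2\big]\le Ce^{-c(n-s)},\qquad|\varphi|\le1 .
\end{equation}

\subsection{Proof of the main theorem}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) is Proposition~\ref{prop:cost} with $s=0$.

For (ii), the conditional means of the $\Xi_l$ telescope to $\pi_n(\varphi)$ by \eqref{eq:diff}, and the sum has finitely many nonzero terms. By Proposition~\ref{prop:tau}, the second moment is at most $C\sum_le^{-c2^l}/p_l<\infty$. By Proposition~\ref{prop:cost}, the mean cost is at most $C\sum_lp_l2^{\gamma l}<\infty$.

For (i), fix an integer $b\ge2^{\gamma+1}$.

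\emph{Cost.} Move $l$ needs one draw from $\Pi_{s_l}$ and at most $2^{l+1}$ coins, so its mean cost is at most $C2^{\gamma l}$. It is applied $b^{L-l}$ times. Including the first draw, the mean cost is at most $C\sum_{l\le L}b^{L-l}2^{\gamma l}\le Cb^L\le CN$.

\emph{Bias.} By Lemma~\ref{lem:splice}, every path in the algorithm has the law $\Pi_{s_L}$ given the data. The conditional bias is thus $\pi_{s_L,n}(\varphi)-\pi_n(\varphi)$. It vanishes if $s_L=0$. Otherwise, by \eqref{eq:forget}, its mean square is at most $Ce^{-c2^L}\le Cb^{-L}\le C/N$.

\emph{Variance.} Consider particles $i\ne i'$ whose lineages separate just before move $l$. For a given $i$, there are at most $b^{l+1}$ such $i'$. We claim that
\begin{equation}\label{eq:cov}
\E\big|\mathrm{Cov}(\varphi(X_n^i),\varphi(X_n^{i'})\,|\,Y_{1:n})\big|\le Ce^{-c2^l}.
\end{equation}
This is trivial for $l=0$. For $l\ge1$, let $\xi$ be the fresh path used by lineage $i$ in move $l$. Apply the later moves of this lineage directly to $\xi$, with the same random numbers, and call the resulting endpoint $\widetilde X^i$. Define $\widetilde X^{i'}$ in the same way. These two variables use disjoint random numbers, so they are independent given the data.

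If $s_l=0$, then $\widetilde X^i=X_n^i$. Otherwise $s_{l-1}-s_l=2^{l-1}$. When the splicing time of move $l$ is less than $s_{l-1}$, the spliced path agrees with $\xi$ from $s_{l-1}$ on. The later moves read nothing else, so again $\widetilde X^i=X_n^i$. Proposition~\ref{prop:tau}, with $s'=s_L$ and $s=s_l$, therefore gives $\PP(\widetilde X^i\ne X_n^i)\le Ce^{-c2^l}$. The same holds for $i'$. As $\varphi$ is bounded, \eqref{eq:cov} follows.

The mean conditional variance of the empirical average is therefore at most
\[
\frac1N\Big(1+C\sum_{l\ge0}b^{l+1}e^{-c2^l}\Big)\le\frac CN .
\]
Adding the mean squared bias proves (i).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first result of this section explains why we did not extend the coupling of time steps of \cite{BDJ}. The other two concern the role of tameness.

\subsection{Why twins cannot be kept close}

Let $\pi_1^{[l]}$ be the first filter for the Euler scheme with step $\Delta_l=2^{-l}$. The light filter aims at equally weighted twins, at levels $l$ and $l-1$, whose mean squared distance is $O(\Delta_l^\beta)$ with $\beta>1$ \cite[Prop.~4.3]{BDJ}. For twins with the correct laws, the least possible value is the squared Wasserstein distance $W_2^2(\pi_1^{[l]},\pi_1^{[l-1]})$.

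\begin{proposition}\label{prop:twins}
Let $dX_t=-X_t\,dt+dW_t$ in $\R^2$, with $X_0=(1,0)$, and put $\mathcal W_l:=\E\,W_2^2(\pi_1^{[l]},\pi_1^{[l-1]})$. For large $l$:
\begin{enumerate}
\item[(i)] if $H(x)=x_1^2$, then $\mathcal W_l\ge c\Delta_l$;
\item[(ii)] if $H(x)=x_2^k+x_2(x_1^2-1)^{k-1}$ with $k\ge5$ odd, then every level set is connected, and yet $\mathcal W_l\ge c\Delta_l^{k/(k-2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
At step $\Delta$, the predicted density $p_\Delta$ is Gaussian. Its mean is $(m,0)$ with $m=(1-\Delta)^{1/\Delta}$, and its covariance is $\varsigma I$ with $\varsigma=(1-m^2)/(2-\Delta)$. These formulas are smooth in $\Delta$ near $0$. The ratio $\vartheta:=m/\varsigma$ has $\vartheta'(0)<0$, and $p_\Delta(x_1,x_2)/p_\Delta(-x_1,x_2)=e^{2\vartheta x_1}$.

In (i), the level set is a pair of lines, and the right one has mass $(1+e^{-2\vartheta\sqrt y})^{-1}$. For $y\in[1,4]$, this mass differs by at least $c\Delta_l$ between the two levels. That much mass must move a distance at least $2$.

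In (ii), $H$ is an increasing bijection in $x_2$, so each level set is a continuous graph over $x_1$, on which $|x_2|\le|y|^{1/k}$. The filter is proportional to
\[
\frac{p_\Delta(x)\,dx_1}{kx_2^{k-1}+(x_1^2-1)^{k-1}},
\]
and the mass of this measure is the density of the observation. For small $y$, the intervals $|x_1\mp1|\le|y|^{1/k}$ contribute at least $c|y|^{-(k-2)/k}$ to it. The part outside any fixed neighborhood of $x_1=\pm1$ has bounded moments.

As $y\to0$, the filter therefore converges, with its second moments, to the law on $(\pm1,0)$ with weights proportional to $e^{\pm\vartheta}$. The convergence is uniform for small $\Delta$. The derivative in $\Delta$ of the mass of $\{x_1>0\}$ is the covariance of $1_{\{x_1>0\}}$ with the quadratic polynomial $\partial_\Delta\log p_\Delta$. Its limit is $2\vartheta'$ times the product of the two weights, which is not zero. Hence, for small $y$, this mass differs by at least $c_3\Delta_l$ between the levels, for some $c_3>0$.

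Both filters give $\{|x_1|\le1/2\}$ a mass at most $C|y|^{(k-2)/k}$. This is at most $c_3\Delta_l/2$ when $|y|\le c\Delta_l^{k/(k-2)}$. For such $y$, every coupling moves a mass $c_3\Delta_l/2$ by a distance at least $1/2$. These values of $y$ have probability at least $c\Delta_l^{2/(k-2)}$, which proves (ii).
\end{proof}

Thus a disconnected level set can force $\beta\le1$. Even with connected level sets, no fixed $\beta>1$ holds, on average over the data, for all polynomial sensors. Theorem~\ref{thm:main} applies to both examples.

\subsection{Why smoothness is not enough}

The integral in Theorem~\ref{thm:price} is also a lower bound. The next statement holds for any $C^1$ map $h$ whose rank is locally constant almost everywhere, definable or not.

\begin{proposition}\label{prop:blind}
Let $Y$ be the value of $h$ at a uniform point. Suppose that a sampler examines independent uniform slices, of dimension the rank of $Y$, up to a stopping time $T$. Suppose that it returns one of their roots, with exactly the conditional law given $Y$. Then $\E T\ge\int\nu(dy)/j(y)$.
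\end{proposition}

\begin{proof}
Let $G:=\{z\in\M_y:J(z)<j(y)+\eta\}$. Near each of its points, $\M_y$ is a graph over some $D-r$ coordinates, so $\ell_y(G)>0$. By \eqref{eq:ell}, the expected number of roots in $G$ of one slice is at most $(j(y)+\eta)\ell_y(G)$. Wald's identity gives
\[
\ell_y(G)/\ell_y(1)\le\E[T\,|\,Y=y]\,(j(y)+\eta)\,\ell_y(G).
\]
Cancel $\ell_y(G)$, let $\eta\downarrow0$, and integrate against the law $\ell_y(1)\nu(dy)$ of $Y$.
\end{proof}

When the number of roots per slice is bounded, exact conditioning by random slices therefore has finite mean cost if and only if $\int d\nu/j<\infty$. For scalar sensors, this is the integral form of the Kurdyka--{\L}ojasiewicz inequality \cite{BDLM}.

For general smooth sensors, choosing the slices adaptively does not help. Call a \emph{question} a request for $H$ and all its derivatives along a line parallel to a coordinate axis. The next result is in the spirit of the noncomputability of conditioning \cite{AFR}.

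\begin{proposition}\label{prop:smooth}
Assume \eqref{D}, with $d\ge2$, and let $\varepsilon_N\to0$. There are an indicator function $\varphi$ and a random smooth sensor $H:\R^d\to\R$, independent of the signal and with deterministic bounds on all its derivatives, with the following property. For infinitely many $N$, any algorithm that sees $Y_1=H(X_1)$ and asks at most $N$ questions on average estimates $\pi_1(\varphi)$ with mean square error at least $\varepsilon_N$. Both averages include $H$.
\end{proposition}

\begin{proof}
Let $\psi$ be a smooth bump supported in $(0,1)^d$. Choose it equal to one exactly on a ball, its plateau, and with null level sets $\{\psi=t\}$ for $0<t<1$. Let $Q_k:=[0,1]^d+2ke_1$. Let $q_k>0$ be the volume of the plateau times the infimum on $Q_k$ of the density of $X_1$. Choose $N_k\uparrow\infty$ with $\varepsilon_{N_k}\le q_k/9$, and even integers $m_k$ with $m_k^{d-1}\ge16N_k/q_k$.

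Cut $Q_k$ into $m_k^d$ equal boxes. On each, let $H$ be a rescaled copy of $\psi$ times a height, and let $H$ vanish elsewhere. The heights are all distinct. Those of $Q_k$ lie in $(0,m_k^{-k}]$, which bounds every derivative of $H$. They are assigned to the boxes of $Q_k$ by a uniform permutation, independently for each $k$. Let $\varphi$ indicate that the fractional part of $x_1$ is less than $1/2$.

The law of $X_1$ dominates $q_k$ times the uniform law on the plateaus of $Q_k$. We argue under this uniform law. The observation is a height, so $\pi_1(\varphi)=\varphi(X_1)$. Given that height, its box is uniformly distributed.

The algorithm asks at most $N_k/q_k$ questions on average, and each reveals at most $m_k$ boxes of $Q_k$. With probability at least $3/4$, it therefore reveals at most a quarter of the boxes. The right box is among the first quarter revealed with probability at most $1/4$. So, with probability at least $1/2$, the algorithm stops while the right box is conditionally uniform over at least three quarters of the boxes. The conditional mean of $\varphi(X_1)$ then lies in $[1/3,2/3]$, and its variance is at least $2/9$. Under the true law, the mean square error is thus at least $q_k/9$.
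\end{proof}

At every height, the rank is $0$ and $j=1$. Giving these values to the algorithm does not change the conclusion.

\section{Discussion}\label{sec:discussion}

For tame sensors, changes of topology do not affect the order of the cost of filtering. The Monte Carlo rate holds with equal weights, on noncompact level sets, and uniformly in time. It is also uniform as the observation noise vanishes and as the sensors degenerate within their family. Singular level sets can be very expensive, but the model produces them rarely enough.

The result is a complexity theorem, and it has limits. The bounds are averages over data from the model; they say nothing about a prescribed data set or a misspecified model. The filter is not recursive, since it is recomputed at each time from the last $2^L+1$ observations. The algorithms need the constants of \eqref{E} and of Appendix~\ref{app:coin}. Our constants grow at least exponentially with the dimension, and we report no experiments. The coin for a general diffusion, in particular, is not meant for practical use.

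Two questions are left open. The first is whether the mean cost of conditioning on a bounded number of polynomial equations of bounded degree can be made polynomial in $d$, without losing the rate. The second is to determine, for each polynomial sensor with connected level sets, the best exponent $\beta$ for twins.

\appendix

\section{Proof of Proposition~\ref{prop:coin}}\label{app:coin}

Let $P_t$ and $\mathcal L$ be the semigroup and the generator of the signal. We use standard consequences of \eqref{D}; see \cite{KS}. The density $f$ is smooth and positive. Each of its derivatives in $x'$, including $f$ itself, is bounded by $C(1+|x|)^q$. Also, $\|P_t\phi\|_{C^k}\le C_k\|\phi\|_{C^k}$ for $t\le1$. The exponent $q$, like $C$, may change from line to line.

\paragraph{Moments and envelope.} Choose $\kappa>0$ with $2\kappa\sup\|\sigma\sigma^\top\|\le c_1$ and $\pi_0(e^{\kappa|x|^2})<\infty$. Put $\kappa_t:=\kappa e^{c_1(t-1)}$. By \eqref{D},
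\[
(\partial_t+\mathcal L)e^{\kappa_t|x|^2}\le Ce^{\kappa_t|x|^2},\qquad0\le t\le1 .
\]
It\^o's formula and localization give $\E_xe^{\kappa|X_1|^2}\le Ce^{\rho\kappa|x|^2}$, with $\rho:=e^{-c_1}$. By Jensen's inequality, the same holds for every smaller $\kappa$. This is the moment condition in \eqref{E}, for any $a_1\le\kappa$.

Fix $\rho'\in(\rho,1)$. Markov's inequality gives
\[
\PP_x(|X_1-x'|\le1)\le C\min\big(1,e^{\rho\kappa|x|^2-\rho'\kappa|x'|^2}\big).
\]
By the bound on its gradient, $f(x,\cdot)$ is at least $f(x,x')/2$ on a ball around $x'$ of radius $cf(x,x')(1+|x|)^{-q}\le1$. So $f(x,x')^{d+1}$ is at most $C(1+|x|)^{qd}$ times the last probability. With $\alpha_1:=\rho\kappa/(2d+2)$ and $\alpha_2:=\rho'\kappa/(2d+2)$, we obtain
\[
f\le\bar f:=C(1+|x|)^q\min\big(1,e^{2\alpha_1|x|^2-2\alpha_2|x'|^2}\big).
\]
Choose $\alpha_1<a_1<a_2<\alpha_2$. For any fixed $q'$,
\begin{equation}\label{eq:absorb}
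(1+|x|+|x'|)^{q'}\,(\bar f+\bar f^{1/2})\le C_{q'}\,e^{a_1|x|^2-a_2|x'|^2}.
\end{equation}
In particular, $f\le\bar f\le uv$ when $C_0$ is large.

\paragraph{Approximating the density.} We claim that, for $\eta\le1$, the value $f(x,x')$ can be computed with error at most $\eta$ at cost
\begin{equation}\label{eq:solver}
C(1+|x|+|x'|)^q\,\eta^{-1/2}.
\end{equation}
The scheme is a version of cubature with recombination \cite{LL}.

Put $p:=4d+9$ and $\Delta:=2^{-l}$. Let $\mathsf k$ be a piecewise polynomial kernel of class $C^{2p+2}$, supported in the unit ball, with integral one and vanishing moments of orders $1$ to $p-1$. Put $\phi(z):=\Delta^{-d/4}\mathsf k(\Delta^{-1/4}(z-x'))$ and $R:=C_2(1+|x|+|x'|+l)$, with $C_2$ large. Then
\[
|P_1\phi(x)-f(x,x')|\le CR^q\Delta^{p/4},\qquad\|\phi\|_{C^{2p+2}}\le C\Delta^{-(2p+2+d)/4}.
\]
Start from $\delta_x$, and repeat the following three operations $1/\Delta$ times.
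\begin{enumerate}
\item Replace each atom $z$ by a measure of the same mass with boundedly many atoms. After normalization, its moments about $z$ up to order $2p+2$ must be within $CR^q\Delta^{p+1}$ of those of $P_\Delta(z,\cdot)$.
\item Discard the atoms outside the ball of radius $R$.
\item In each box of a grid of side $\Delta^{1/2}$, keep boundedly many atoms, with new positive weights, preserving the moments up to order $2p+1$.
\end{enumerate}

For the first operation, the moments are given to the required accuracy by the expansion $\sum_{i\le p}\Delta^i\mathcal L^i/i!$. A suitable measure exists by Tchakaloff's theorem \cite{BT}, which says that finitely many moments of a probability measure are those of one with boundedly many atoms. Finding it is a semialgebraic problem of fixed size, so it has bounded cost. The third operation is Carath\'eodory's elimination, whose cost is linear in the number of atoms. The total cost is thus at most $CR^d\Delta^{-1-d/2}$.

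We measure the errors against $P_t\phi$, where $t$ is the remaining time. By Taylor's formula, the first and third operations each make an error at most $CR^q\Delta^{p+1}\|\phi\|_{C^{2p+2}}$ per step. Since $p\ge d+2$, these errors add up to at most $CR^q\Delta^{p/4}$.

For the second operation, let $|z|>R$. By Gronwall's inequality backward in time, a path from $z$ can reach the support of $\phi$ within unit time only if its martingale part exceeds $cR$ in norm. As $\sigma$ is bounded, this has probability at most $Ce^{-cR^2}$. The total discarded mass is at most one, so this error is at most $C\Delta^{-d/4}e^{-cR^2}\le C\Delta^{p/4}$.

The integral of $\phi$ against the final measure is therefore within $CR^q\Delta^{p/4}$ of $f(x,x')$. Take the smallest $l$ for which this bound is at most $\eta$. Since $(1+d/2)/(p/4)<1/2$, the cost satisfies \eqref{eq:solver}.

\paragraph{The coin.} We use the series method of \cite[Ch.~IV]{Dev}. Draw $U$ uniformly on $[0,u(x)v(x')]$; the coin shows heads if $U<f(x,x')$. If $U>\bar f$, it shows tails. Otherwise, for $i=0,1,\dots$, compute $f_i$ with $|f_i-f|\le\eta_i:=2^{-i}\min(1,\bar f)$. Stop as soon as $|U-f_i|>\eta_i$, which settles the comparison.

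Stage $0$ is reached with probability $\bar f/(uv)$. Stage $i+1$ is reached only if $|U-f|\le2\eta_i$, which has probability at most $4\eta_i/(uv)$. By \eqref{eq:solver}, the expected cost is at most
\[
C+C(1+|x|+|x'|)^q\,\frac{\bar f+\bar f^{1/2}}{u(x)v(x')},
\]
and this is bounded by \eqref{eq:absorb}. \qed

\end{document}
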